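\documentclass[11pt, a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\rO}{\mathrm{O}}
\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\cl}{cl}

\title{Shortest Disjoint $\cS$-Paths in Near-Linear Time\\ for a Fixed Number of Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\begin{abstract}
Let $G$ be an undirected graph with $n$ vertices, $m$ edges, and nonnegative edge lengths, and let $\cS$ be a partition of a set of terminals into classes.
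Consider the problem of finding $k$ vertex-disjoint paths of minimum total length, each of which joins terminals of two different classes.
This weighted version of Mader's problem has been solved through linear matroid parity.
We show that, when all terminals are to be covered, the edges can be labeled with classes so that the optimal value equals that of an ordinary weighted matching problem of linear size.
We compute such a labeling from a logarithmic number of simpler instances when $k$ is fixed.

This gives a Las Vegas algorithm with expected running time $m\cdot(k\log n)^{\rO(k)}$, which is near-linear for every fixed $k$ and any number of terminals.
For a shortest cycle through three specified vertices, we compute the length deterministically in $\rO(m\log n)$ time and the cycle itself in expected $\rO(m\log n)$ time.
For comparison, Sato and Yamaguchi gave randomized bounds of $\rO(n^\omega)$ and $\rO(n^{\omega+1})$ for these two tasks with unit lengths, where $\omega$ is the matrix multiplication exponent.
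\end{abstract}

\newpage
\pagenumbering{roman}
\tableofcontents
\newpage
\pagenumbering{arabic}
\setcounter{page}{1}

\section{Introduction}
In this paper, $G=(V,E)$ is a simple undirected graph with $n$ vertices, $m$ edges, and no isolated vertex, and $\ell\colon E\to\mathbb{R}_{\ge0}$ is a length function.
An arithmetic operation or comparison on lengths or on $\rO(\log n)$-bit integers takes unit time.

Let $T\subseteq V$ be a set of \emph{terminals}, partitioned into a family $\cS$ of \emph{classes}.
An \emph{$\cS$-path} joins terminals of two different classes and contains no other terminal.
A family of vertex-disjoint $\cS$-paths is an \emph{$\cS$-packing}, which is called \emph{perfect} when no terminal is left uncovered.
With two classes, packing $\cS$-paths is a flow problem.
With singleton classes, it reduces to matching, as shown by Gallai~\cite{Gallai1961}.
For general classes, Mader~\cite{Mader1978} proved a min-max theorem, and Lov\'asz~\cite{Lovasz1980} obtained an algorithm through matroid matching (see also \cite{Schrijver2003}).
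Faster algorithms for this unweighted problem, or for linear matroid parity in general, appear in \cite{CLL2014,IKi2024,HI2026}.

The \emph{shortest disjoint $\cS$-paths problem} asks for an $\cS$-packing with a given number $k$ of paths and minimum total length.
Its polynomial-time solvability follows from a reduction to weighted linear matroid parity.

\begin{theorem}[Yamaguchi~\cite{Yamaguchi2016} and Iwata and Kobayashi~\cite{IK2022}; see \cite{SY2025}]\label{thm:IK}
A shortest perfect $\cS$-packing can be found deterministically in $\rO(nm^3)$ operations.
\end{theorem}

For unit lengths, Sato and Yamaguchi obtained a faster algorithm as an application of their matrix-pencil method for exact matching.
Here $\omega>2$ is an exponent of matrix multiplication.

\begin{theorem}[Sato and Yamaguchi~\cite{SY2025}]\label{thm:SY}
If every edge has length one, then, with high probability, the length of a shortest perfect $\cS$-packing can be computed in $\rO(n^\omega)$ field operations, and such a packing can be constructed in $\rO(n^{\omega+1})$ field operations.
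\end{theorem}

These bounds do not improve when only a few paths are requested, whereas a minimum-cost flow of value $k$ needs only $k$ shortest-path computations.
The gap appears already for $k=3$.
Three paths may join three classes in a triangle, and then the classes cannot be divided into sources and sinks.

This smallest case is the problem of finding a shortest cycle through three specified vertices.
The existence of such a cycle can be tested in linear time~\cite{FW1992}; see \cite{KY2026} for a recent extension.
For the shortest one, we have Theorems~\ref{thm:IK} and \ref{thm:SY}, and the randomized algorithm of Bj\"orklund, Husfeldt, and Taslaman~\cite{BHT2012} for unit lengths, which scans the graph once for each unit of length.
To our knowledge, no near-linear worst-case bound was known, even for unit lengths.

\subsection{Our Result}
We prove that any fixed number of paths can be handled in near-linear time.

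\begin{theorem}\label{thm:main}
There is a Las Vegas algorithm that, given $G$, $\ell$, $\cS$, and a positive integer $k$, finds $k$ vertex-disjoint $\cS$-paths of minimum total length, or reports that there are no $k$ such paths, in expected time $m\cdot(k\log n)^{\rO(k)}$.
If $k$ is fixed and $|T|=2k$, the expected time is $\rO(m\log^{2k-1}n)$.
\end{theorem}

For cycles through three vertices, one logarithmic factor suffices.

\begin{theorem}\label{thm:cycle}
Given $G$, $\ell$, and three vertices, one can compute the minimum length of a cycle through them (or report that there is none) deterministically in $\rO(m\log n)$ time.
A cycle of that length can be found by a Las Vegas algorithm in expected $\rO(m\log n)$ time.
\end{theorem}

Both algorithms rest on a structural theorem that holds for any number of terminals.
It says that only some of the paths with both ends in one class need to be forbidden.

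\begin{theorem}\label{thm:structure}
Suppose that $T\neq\emptyset$ and that a perfect $\cS$-packing exists.
Then $E$ can be partitioned into possibly empty sets $E_P$ $(P\in\cS)$ with the following property.
Consider all families of vertex-disjoint paths that pair up the terminals and in which no path with both ends in a class $P$ is contained in $E_P$.
The minimum length of such a family equals that of a perfect $\cS$-packing.
\end{theorem}

We outline the argument.
For any partition of $E$, the relaxed problem in Theorem~\ref{thm:structure} is a weighted perfect matching problem of size $\rO(m)$ that needs only $|T|/2$ augmentations.
The right partition is an analogue of a Voronoi partition, as used by Mehlhorn~\cite{Mehlhorn1988} for Steiner trees.
Delete one terminal.
For each vertex $v$, take a shortest packing of the other terminals in which one path ends at $v$, and give $v$ the class from which that path comes.
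An exchange inequality derived from Pfaffians shows that these labels make the relaxation exact.

The labels are defined by $n$ instances, each with one more class than the original instance.
We cannot afford to solve them all.
However, the solutions at $2k-1$ suitable vertices determine all the others through minimum-cost flows, and a wrong prediction can be recognized without knowing the right answer.
Clarkson's sampling method~\cite{Clarkson1995} then finds suitable vertices with $\rO(k^3\log n)$ recursive calls.
The recursion stops when all classes are singletons.

\begin{remark}
The bound in Theorem~\ref{thm:main} is $m^{1+\mathrm{o}(1)}$ for $k=\mathrm{o}(\log n/\log\log n)$.
It is exponential in $k$, so it does not supersede Theorems~\ref{thm:IK} and \ref{thm:SY} for large $k$.
Pfaffians occur only in the analysis, and the algorithms use no matrix computation.
\end{remark}

\subsection{Organization}
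Section~\ref{sec:pre} proves the exchange inequality and prepares the subroutines.
Section~\ref{sec:relax} introduces the matching relaxation and proves Theorem~\ref{thm:structure}.
Sections~\ref{sec:algo} and \ref{sec:cycle} prove Theorems~\ref{thm:main} and \ref{thm:cycle}, respectively.

\section{Preliminaries}\label{sec:pre}
\subsection{Packings and Pfaffians}
We shall often add terminals, so we distinguish them from vertices.
From now on, a \emph{terminal} $t$ is an object with a \emph{position} $\pos(t)\in V$ and a \emph{class} $\cl(t)$.
Different terminals may have the same position.
We write $v^P$ for a new terminal of class $P$ at $v$.
The symbol $*$ denotes a class that no other terminal under discussion has, and $U^*\coloneqq\{\,v^*\mid v\in U\,\}$ for $U\subseteq V$.
Thus all members of $U^*$ have the same class.
We use $+$ and $-$ to add and remove elements.

For a finite terminal set $X$, an \emph{$X$-system} is a partition of $X$ into pairs of \emph{partners}, together with vertex-disjoint paths joining the positions of partners.
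A path may consist of one vertex; in particular, two terminals at the same position must be partners.
An $X$-system is a \emph{packing of $X$} if partners always have different classes.
We identify a system with the incidence vector of its edges in $\mathbb{Z}^E$, which determines it.
Let $\mu(X)$ be the minimum length of a packing of $X$, with $\mu(X)=\infty$ if there is none.
For $X=T$, the packings are the perfect $\cS$-packings.

For a skew-symmetric matrix $A$, let $A[I]$ denote its principal submatrix indexed by $I$.

\begin{theorem}[see Dress and Wenzel~\cite{DW1995}]\label{thm:pf}
For index sets $I,I'$ of even size and $s\in I\triangle I'$, there are signs such that
\[\pf A[I]\cdot\pf A[I']=\sum_{t\in(I\triangle I')-s}\pm\pf A[I\triangle\{s,t\}]\cdot\pf A[I'\triangle\{s,t\}].\]
\end{theorem}

The next lemma says that $-\mu$ is a valuated delta-matroid~\cite{DW1991}.
Its unweighted form is the Mader delta-matroid studied by Wahlstr\"om~\cite{Wahlstrom2024}.
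The proof uses the standard encoding of classes by vectors in a plane~\cite{Schrijver2003}.

\begin{lemma}\label{lem:exchange}
If $\mu(X)$ and $\mu(X')$ are finite and $s\in X\triangle X'$, then there is $t\in(X\triangle X')-s$ with
\[\mu(X\triangle\{s,t\})+\mu(X'\triangle\{s,t\})\le\mu(X)+\mu(X').\]
\end{lemma}

\begin{proof}
Choose pairwise linearly independent vectors $c_P\in\mathbb{Q}^2$ for the classes $P$, and an indeterminate $x_e$ for each edge $e$.
Let $\Omega\coloneqq\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
Define a skew-symmetric matrix $A$ indexed by $(V\times\{1,2\})\cup X\cup X'$ as follows.
The block $(v,v)$ is $\Omega$.
For each edge $e=uv$, the blocks $(u,v)$ and $(v,u)$ are both $x_e\Omega$.
The row of a terminal $t$ has $c_{\cl(t)}^\top$ in the two columns of $\pos(t)$, and its column is given by skew-symmetry.
All other entries are zero.
For $Z\subseteq X\cup X'$ of even size, let $F(Z)\coloneqq\pf A[(V\times\{1,2\})\cup Z]$.

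In a nonzero term of $F(Z)$, the two indices of a vertex are either matched together, or each is matched to a terminal or to an index of a neighbor.
Hence the monomial of the term describes a $Z$-system together with disjoint cycles, where a doubled edge counts as a cycle.
Up to sign, the coefficient of this monomial is a product over the components.

Consider a path with $j$ edges joining terminals of classes $P$ and $Q$.
Its indices can be matched in exactly two ways, which differ by swapping the two indices at each of its $j+1$ vertices.
The swap multiplies the permutation sign by $(-1)^{j+1}$ and negates each of the $j$ edge entries.
So the path contributes $\pm\det(c_P,c_Q)$, which vanishes exactly when $P=Q$.
Thus every monomial of $F(Z)$ contains a packing of $Z$, and every packing of $Z$ occurs as a monomial.

Give $x_e$ the weight $\ell(e)$, and let the \emph{order} of a polynomial be the least weight of its monomials ($\infty$ for the zero polynomial).
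Then $F(Z)$ has order $\mu(Z)$.
Orders add under multiplication, and the order of a sum is at least the least order of a summand.
The claim follows from Theorem~\ref{thm:pf}.
\end{proof}

\subsection{Linkages}
For vertex sets $A$ and $B$ of the same size $h$, an \emph{$A$--$B$ linkage} is a family of $h$ vertex-disjoint paths from $A$ to $B$.
A \emph{unit update} changes one coordinate of a vector in $\mathbb{Z}^E$ by $\pm1$.
The following two routines let us inspect $n$ linkages without writing each of them down.

\begin{lemma}\label{lem:linkage}
Suppose that all lengths are positive, $|A|=h$, and $|B|=h-1$.
In $\rO(hm\log n)$ time, one can compute, for all $v\in V\setminus B$, the minimum length of an $A$--$(B+v)$ linkage.
One can also compute a sequence of $\rO(n)$ unit updates, starting from zero, that passes through one shortest such linkage for each $v$ for which a linkage exists.
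\end{lemma}

\begin{proof}
Split each vertex $v$ into an arc $v^-v^+$, and replace each edge $uv$ by arcs $u^+v^-$ and $v^+u^-$ of cost $\ell(uv)$.
Add arcs from a source to $a^-$ $(a\in A)$ and from $b^+$ $(b\in B)$ to a sink.
All capacities are one, and unspecified costs are zero.
Compute a minimum-cost flow of value $h-1$ by successive shortest paths; if there is none, then no required linkage exists.

One more run of Dijkstra's algorithm gives a shortest-path tree from the source in the residual network.
An $A$--$(B+v)$ linkage exists if and only if the tree reaches $v^+$, and augmenting along the tree path gives a minimum-cost flow to $B+v$.
Since the lengths are positive, this flow contains no cycle, so it is a shortest linkage.
Now traverse the tree in depth-first order, and record for each edge of $G$ the total flow on its two arcs.
Each step causes at most one unit update.
\end{proof}

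\begin{lemma}\label{lem:inspect}
Let $R$ be a set of $h$ terminals.
Suppose that a sequence of $\rO(n)$ unit updates starting from zero is given, in which $\rO(n)$ moments are each marked with a vertex.
In $\rO(m+hn\log n)$ time, one can decide for every marked moment, with mark $v$, whether the current vector consists of a packing of $R+v^*$ and possibly some cycles, all vertex-disjoint.
If it does, one also finds the partner of $v^*$.
\end{lemma}

\begin{proof}
Count each terminal as one unit of degree at its position.
All coordinates must be $0$ or $1$, and all degrees must be $0$ or $2$.
We check this by maintaining the numbers of exceptions.
It remains to find the connected components of the $h+1$ positions, which tell us the partners.
As the updates are known in advance, we can maintain a spanning forest of the edges of value $1$ that has maximum weight with respect to their deletion times.
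A deleted forest edge then never needs a replacement.
Dynamic trees~\cite{ST1983} support each update and each component query in $\rO(\log n)$ time.
\end{proof}

\subsection{Normalization and Tie Breaking}\label{sec:normal}
Let $|X|=2k$.
If some class has more than $k$ terminals, then $X$ has no packing.
Otherwise, the terminals can be paired across classes: sort them by class and pair the $i$th with the $(i+k)$th.

In the latter case we \emph{normalize} the instance.
Move each terminal to its own new vertex, joined to its old position by an edge of length zero.
Then add $2k$ new vertices, called \emph{hubs}, and join each hub to every non-hub vertex by an edge of length $1+\ell(E)$.
The new instance has a packing, obtained by routing the pairs through different hubs.
A shortest packing uses a hub if and only if the old instance has no packing; otherwise it gives a shortest packing of the old instance.

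Let $r\in X$ and $R\coloneqq X-r$.
The same routing shows that, in a normalized instance,
\begin{equation}\label{eq:finite}
\mu(R+v^*)<\infty\qquad(v\in V\setminus\pos(R)).
\end{equation}
Here a single edge is used for the pair containing $v^*$ if $v$ is a hub.
Note also that every edge has an end outside $\pos(R)$.

Let $h\coloneqq|R|=2k-1$.
We call the lengths \emph{generic} (for $R$) if they are positive and the following holds.
Whenever $N_i$ is a shortest packing of $R+U_i^*$, where $U_i\subseteq V$ and $|U_i|\in\{1,h\}$ for $i=1,\dots,4$,
\[\ell(N_1)+\ell(N_2)=\ell(N_3)+\ell(N_4)\quad\Longrightarrow\quad N_1+N_2=N_3+N_4.\]
Taking $N_2=N_4$, we see that each $R+v^*$ then has at most one shortest packing.
The next lemma is a variant of the isolation lemma~\cite{MVV1987}.

\begin{lemma}\label{lem:generic}
Choose $\rho(e)\in\{1,\dots,1000n^{8k}\}$ independently and uniformly for $e\in E$.
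For sufficiently small $\varepsilon>0$, the lengths $\ell+\varepsilon\rho$ are generic with probability at least $3/4$, and every packing that is shortest for them is shortest for $\ell$.
\end{lemma}

\begin{proof}
The second claim is clear.
For the first, fix $U_1,\dots,U_4$, an edge $e$, and all values of $\rho$ except $\rho(e)$.
As a function of $\rho(e)$, each finite value $\mu(R+U_i^*)$ is piecewise linear with at most one breakpoint.
Hence $\mu(R+U_1^*)+\mu(R+U_2^*)-\mu(R+U_3^*)-\mu(R+U_4^*)$ is linear on each of at most five intervals cut out by at most four breakpoints.
Inside such an interval, its slope is $(N_1+N_2-N_3-N_4)(e)$.
If this slope is nonzero, the function vanishes at most once there.
So at most nine values of $\rho(e)$ make the implication fail in coordinate $e$.
There are at most $m(2n^h)^4\le16n^{8k}$ choices of $e$ and the $U_i$, and the union bound completes the proof.
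\end{proof}

The algorithms treat $\varepsilon$ symbolically: they append $\rho(e)$ to $\ell(e)$ as a new coordinate and compare lexicographically.
We shall append $\rO(k)$ coordinates of $\rO(k\log n)$ bits in total, which costs a factor $k^{\rO(1)}$ in time.

\section{An Exact Relaxation to Weighted Matching}\label{sec:relax}
\subsection{Labelings and Matchings}
A \emph{labeling} $\lambda$ assigns a class to each edge.
An $X$-system is \emph{$\lambda$-admissible} if, for each of its paths, with terminals $s,t$ and edges $e_1,\dots,e_j$ in order, the sequence
\begin{equation}\label{eq:sequence}
\cl(s),\ \lambda(e_1),\ \dots,\ \lambda(e_j),\ \cl(t)
\end{equation}
is not constant.
Every packing is $\lambda$-admissible for every $\lambda$.
Thus, if a shortest $\lambda$-admissible system happens to be a packing, it is a shortest packing.

\begin{lemma}\label{lem:matching}
Given a labeling $\lambda$ and a set $X$ of $2k=\rO(n)$ terminals, one can find a shortest $\lambda$-admissible $X$-system, or report that there is none, deterministically in $\rO(km\log n)$ time.
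\end{lemma}

\begin{proof}
We construct a graph $H$ of size $\rO(m)$.
For each vertex $v$, let $\Lambda(v)$ consist of the labels of the edges at $v$, the classes of the terminals at $v$, and a special symbol $\mathsf{out}$.
The graph $H$ has the following nodes and edges.
\begin{itemize}
\setlength{\itemsep}{0.5mm}
\item For each $v\in V$, there are two adjacent nodes $v_1$ and $v_2$.
\item For each $P\in\Lambda(v)$, there are two adjacent nodes $(v,P)$ and $(v,P)'$. The latter is also adjacent to $v_1$ and $v_2$.
\item Each $t\in X$ is a node, adjacent only to $(\pos(t),\cl(t))$.
\item For each edge $e$ and each of its two orientations $u\to v$, an edge of cost $\ell(e)$ joins $(u,\mathsf{out})$ and $(v,\lambda(e))$.
\end{itemize}
All other costs are zero.

A perfect matching of $H$ selects a set of oriented edges of $G$.
Regard each terminal as an additional arc entering its position and labeled with its class.
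For each $v$, either none or two of the nodes $(v,P)'$ are matched into $\{v_1,v_2\}$.
So each vertex has no arc, or one entering and one leaving arc, or exactly two entering arcs with different labels.
Conversely, each selection with this property comes from a perfect matching of the same cost.

A component of such a selection is either a directed cycle, or a pair of directed paths that start at terminals and meet at their last vertex with different labels.
Discarding the cycles leaves a $\lambda$-admissible system of no greater length.
Conversely, on each path of a $\lambda$-admissible system, choose a vertex at which two consecutive entries of \eqref{eq:sequence} differ, and orient the path toward it.
This gives a selection of the same length.

It therefore suffices to find a minimum-cost perfect matching of $H$.
The edges $v_1v_2$ and $(v,P)(v,P)'$ form a matching that covers all but $2k$ nodes and is tight for the all-zero dual solution.
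Starting from it, Edmonds' algorithm~\cite{Edmonds1965} needs at most $k$ augmentations, and each takes $\rO(m\log n)$ time~\cite{GMG1986}.
\end{proof}

\subsection{Canonical Labelings}
Let $R$ be a terminal set of odd size, and define
\[d(v)\coloneqq\mu(R+v^*)\qquad(v\in V).\]
Observe that $\mu(R+v^P)\ge d(v)$ for every class $P$.
If $d(v)<\infty$, we say that a class $P$ is \emph{nearest} to $v$ when the partner of $v^*$ has class $P$ in some shortest packing of $R+v^*$.
The class $P$ is the only nearest class if and only if $\mu(R+v^P)>d(v)$.

A labeling $\lambda$ is \emph{canonical} for $R$ if the ends of each edge $e$ can be named $u$ and $v$ so that $d(u)\le d(v)$, $d(u)<\infty$, and $\lambda(e)$ is nearest to $u$.
By \eqref{eq:finite}, a normalized instance has a canonical labeling for each $R=X-r$.

The following lemma is the key step.
It shows that nothing is gained by allowing a path through $e$ whose ends both lie in one class other than $\lambda(e)$.
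It is essential that $r$ is arbitrary, since this will let us apply the lemma to one edge after another.

\begin{lemma}\label{lem:key}
Let $e=uv$ be an edge with $d(u)\le d(v)$ and $d(u)<\infty$, and let $P$ be nearest to $u$.
Then, for every additional terminal $r$,
\begin{equation}\label{eq:key}
\ell(e)+\mu(R+r+u^P+v^P)\ \ge\ \mu(R+r).
\end{equation}
The inequality is strict if $\mu(R+r)<\infty$, $\ell(e)>0$, and $\mu(R+u^P)>d(u)$.
\end{lemma}

\begin{proof}
Let $K\coloneqq R+r+u^P+v^P$.
We may assume $\mu(K)<\infty$.
Suppose first that $\mu(R+u^P)>d(u)$.
Apply Lemma~\ref{lem:exchange} to $K$ and $R+u^*$ with $s=u^*$.
According as $t$ is $r$, $v^P$, or $u^P$, the sum $\mu(K)+d(u)$ is at least one of
\begin{align*}
&\mu(R+u^*+u^P+v^P)+\mu(R+r),\\
&\mu(R+r+u^*+u^P)+\mu(R+v^P),\\
&\mu(R+r+u^*+v^P)+\mu(R+u^P).
\end{align*}
When $u^*$ and $u^P$ are both present, they are partners and can be deleted.
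Hence the first two expressions are at least $d(v)+\mu(R+r)$.
In these two cases, $d(u)\le d(v)$ gives $\mu(K)\ge\mu(R+r)$.

In the third case, $\mu(K)>\mu(K')$ for $K'\coloneqq R+r+u^*+v^P$.
Take a shortest packing of $K'$.
It cannot become a packing of $K$ on replacing $u^*$ by $u^P$, so the partner of $u^*$ has class $P$.
If this partner is $v^P$, delete their path.
Otherwise, join the paths ending at $u$ and $v$ by the edge $e$.
The joined path has exactly one end of class $P$, since the partner of $v^P$ is not of class $P$.
Either way we obtain a packing of $R+r$, and so
\[\mu(R+r)\le\ell(e)+\mu(K')<\ell(e)+\mu(K).\]
This proves both claims when $\mu(R+u^P)>d(u)$.

In general, let $N$ be a shortest packing of $R+u^*$ in which the partner of $u^*$ has class $P$.
Add $\delta>0$ to the length of every edge outside $N$.
This does not change $d(u)$ and does not decrease $d(v)$.
A system that uses only edges of $N$ has the same pairs as $N$, so every packing of $R+u^P$ uses an edge outside $N$.
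Thus $\mu(R+u^P)>d(u)$ for the new lengths, and \eqref{eq:key} holds for them.
Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\lambda$ be canonical for $R$, and let $X=R+r$ satisfy $\mu(X)<\infty$.
\begin{enumerate}
\setlength{\itemsep}{0.5mm}
\item The minimum length of a $\lambda$-admissible $X$-system is $\mu(X)$.
\item Suppose also that all lengths are positive and that each vertex has at most one nearest class. Then every shortest $\lambda$-admissible $X$-system is a packing.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e=uv$ be an edge with label $P$.
Adding the \emph{bypass} of $e$ means adding a path $u,\alpha,\beta,\beta',\alpha',v$ through four new vertices, and adding to $R$ one terminal at each of these vertices.
The terminals at $\alpha$ and $\alpha'$ have class $P$, and those at $\beta$ and $\beta'$ have two new classes.
The edge $u\alpha$ has length $\ell(e)$, and the other four edges have length zero.
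The edge $e$ is kept.

A packing either contains the paths $\alpha\beta$ and $\beta'\alpha'$, in which case the bypass is \emph{idle}, or contains the path $\beta\beta'$ and the edges $u\alpha$ and $v\alpha'$.
Hence, for any terminal $r'$ positioned in the old graph, adding the bypass changes $\mu(R+r')$ to
\[\min\bigl\{\mu(R+r'),\ \ell(e)+\mu(R+r'+u^P+v^P)\bigr\}.\]
By Lemma~\ref{lem:key}, this equals $\mu(R+r')$.

In particular, the values $d(w)$ and $\mu(R+w^Q)$ are unchanged for all old vertices $w$ and old classes $Q$.
Each old shortest packing remains shortest when the idle bypass is added to it, so a nearest class remains nearest.
Thus the hypotheses of Lemma~\ref{lem:key}, including those for strictness when they held, remain valid for all other edges of $G$.
By induction, we can add the bypasses of all edges of $G$, one at a time, and the optimal value of the final instance with the terminal $r$ is still $\mu(X)$.

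Now take a $\lambda$-admissible $X$-system.
Each of its paths with both ends in one class has an edge whose label differs from that class.
Replace one such edge by its bypass, which cuts the path into two paths joining different classes.
Leave all other bypasses idle.
This gives a packing of the final instance with the same length, and proves the first claim.

Under the assumptions of the second claim, every application of Lemma~\ref{lem:key} with the terminal $r$ is strict.
So, in a shortest packing of the final instance, the last bypass is idle.
Removing it gives a shortest packing of the preceding instance, and by induction all bypasses are idle.
Hence a $\lambda$-admissible system of length $\mu(X)$ has no path with both ends in one class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Normalize the instance with $X=T$, and take a canonical labeling $\lambda$ for some $X-r$.
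Let $E_P$ be the set of original edges with label $P$.
Each family described in the theorem becomes a $\lambda$-admissible system when its paths are extended by the new edges of length zero.
By Theorem~\ref{thm:exact}, its length is at least $\mu(X)$.
Every perfect $\cS$-packing is such a family, so equality is attained.
\end{proof}

\section{A Near-Linear-Time Algorithm for a Fixed Number of Paths}\label{sec:algo}
This section proves Theorem~\ref{thm:main}.
In Sections~\ref{sec:predict} and \ref{sec:sample}, the instance is normalized, $|X|=2k$, $R=X-r$, $h=2k-1$, and the lengths are generic.
Let $W\coloneqq V\setminus\pos(R)$, so that $d$ is finite on $W$.
Let $N_v$ denote the shortest packing of $R+v^*$.
A \emph{query} at $v$ returns $N_v$, or reports that it does not exist.
Our goal is to compute a canonical labeling with few queries.

\subsection{Simultaneous Prediction for All Vertices}\label{sec:predict}
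For $B\subseteq W$ with $|B|=h$, let $\varphi(B)\coloneqq\mu(R+B^*)$.
Members of $B^*$ cannot be partners, so the packings of $R+B^*$ are exactly the $\pos(R)$--$B$ linkages.
We call $B$ a \emph{base} if $\varphi(B)<\infty$, and then write $\Phi(B)$ for the shortest such linkage.
Any $h$ hubs form a base; fix one such base $B_0$.

For a base $B$ and $v\in W\setminus B$, define the \emph{prediction}
\begin{equation}\label{eq:prediction}
p_B(v)\coloneqq\min_{b\in B}\ \bigl\{d(b)+\varphi(B-b+v)-\varphi(B)\bigr\}.
\end{equation}
Lemma~\ref{lem:exchange}, applied to $R+v^*$ and $R+B^*$ with $s=v^*$, gives
\begin{equation}\label{eq:lower}
p_B(v)\le d(v).
\end{equation}
We say that $v$ \emph{violates} $B$ if this inequality is strict.
Although $d(v)$ is unknown, violations can be detected.

\begin{lemma}\label{lem:test}
Given a base $B$ and the packings $N_b$ $(b\in B)$, one can find all vertices that violate $B$ in $k^{\rO(1)}m\log n$ time.
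Within the same bound, one obtains $d(v)$ and the nearest class for every other $v\in W$.
\end{lemma}

\begin{proof}
Compute $\Phi(B)$, and apply Lemma~\ref{lem:linkage} to $\pos(R)$ and $B-b$ for each $b\in B$.
This gives all predictions.
For each $v\in W\setminus B$, choose $b$ attaining the minimum in \eqref{eq:prediction}, and consider the vector
\[z_v\coloneqq N_b+\Phi(B-b+v)-\Phi(B)\in\mathbb{Z}^E,\]
whose length is $p_B(v)$.

If $v$ does not violate $B$, then $\ell(N_v)+\ell(\Phi(B))=\ell(N_b)+\ell(\Phi(B-b+v))$, and genericity gives $z_v=N_v$.
Conversely, if $z_v$ consists of a packing of $R+v^*$ and possibly some cycles, then $d(v)\le p_B(v)$, so $v$ does not violate $B$.
It therefore suffices to apply Lemma~\ref{lem:inspect} to the vectors $z_v$.
For each $b$, we use $\rO(n)$ unit updates to build $N_b-\Phi(B)$, followed by the sequence from Lemma~\ref{lem:linkage}.
\end{proof}

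To see that some base has no violator, define
\[\psi(B)\coloneqq\varphi(B)-\sum_{b\in B}d(b).\]
By \eqref{eq:prediction}, a vertex $v$ violates $B$ if and only if $\psi(B-b+v)<\psi(B)$ for some $b\in B$.
Fix a base $\widehat B$ that minimizes $\psi$; it has no violator.
The next lemma is the local optimality criterion for valuated matroids~\cite{DW1992}, and we include its short proof.

\begin{lemma}\label{lem:local}
If some vertex violates a base $B$, then some vertex of $\widehat B$ violates $B$.
\end{lemma}

\begin{proof}
We have $\psi(\widehat B)<\psi(B)$.
Among the bases $B'\subseteq B\cup\widehat B$ with $\psi(B')<\psi(B)$, choose one that minimizes $|B'\setminus B|$, and take $v\in B'\setminus B$.
Apply Lemma~\ref{lem:exchange} to $R+B^*$ and $R+(B')^*$ with $s=v^*$.
The terminal $t$ must be $b^*$ for some $b\in B\setminus B'$, since $R$ together with $h+2$ terminals of class $*$ has no packing.
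Hence
\[\psi(B-b+v)+\psi(B'-v+b)\le\psi(B)+\psi(B').\]
The choice of $B'$ gives $\psi(B'-v+b)\ge\psi(B)$.
Thus $\psi(B-b+v)\le\psi(B')<\psi(B)$.
\end{proof}

\subsection{Finding a Base by Sampling}\label{sec:sample}
We follow the reweighting method of Clarkson~\cite{Clarkson1995}, with the sampling argument of G\"artner and Welzl~\cite{GW2001}.
Initially, each $v\in W$ has weight $w(v)=1$.
A \emph{round} consists of the following steps.
\begin{enumerate}
\setlength{\itemsep}{0.5mm}
\item Draw $q\coloneqq6h^2$ vertices independently with probabilities proportional to $w$. Let $S$ consist of these vertices and $B_0$, and query every vertex of $S$.
\item Find a base $B\subseteq S$ that minimizes $\psi$ among the bases contained in $S$.
\item Find the vertices that violate $B$. If there is none, stop. If their total weight is at most $w(W)/(3h)$, double their weights.
\end{enumerate}
Step~2 is a minimum-cost flow problem of value $h$ in the network of Lemma~\ref{lem:linkage}, where each $v\in S$ has an arc to the sink of cost $\max_{u\in S}d(u)-d(v)$.
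So a round takes $k^{\rO(1)}m\log n$ time, apart from its $\rO(k^2)$ queries.

\begin{lemma}\label{lem:rounds}
The expected number of rounds is at most $6h\ln n+2$.
\end{lemma}

\begin{proof}
Fix the weights at the beginning of a round, and imagine drawing $q+1$ vertices.
Call a draw \emph{essential} if omitting it increases the minimum of $\psi$ over the bases contained in $B_0$ and the drawn vertices together.
At most $h$ draws are essential, since the vertex of an essential draw is drawn only once and lies in every minimizer.
By symmetry, the last draw is essential with probability at most $h/(q+1)\le1/(6h)$.
It is essential whenever it violates the base computed from the first $q$ draws.
Hence the expected weight of the violators is at most $w(W)/(6h)$.
By Markov's inequality, each round stops or doubles weights with probability at least $1/2$.

By Lemma~\ref{lem:local}, each doubling affects a vertex of $\widehat B$.
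After $\tau$ doublings, we therefore have
\[2^{\tau/h}\le w(W)\le n\Bigl(1+\frac1{3h}\Bigr)^{\tau}\le n\exp\Bigl(\frac{\tau}{3h}\Bigr).\]
Since $\ln2-\frac13>\frac13$, this gives $\tau\le3h\ln n$, and the claim follows.
\end{proof}

When the procedure stops, Lemma~\ref{lem:test} has given $d(v)$ and the nearest class for every $v\in W$.
After $h$ more queries, at the vertices of $\pos(R)$, we obtain a canonical labeling in $\rO(m)$ further steps.

\subsection{Recursion on the Number of Classes}\label{sec:recursion}
We now find a shortest packing of an arbitrary set $X$ of $2k$ terminals, for arbitrary nonnegative lengths.
If some class has more than $k$ terminals, we report that there is no packing.
If all terminals have different classes, then every $X$-system is a packing, and we apply Lemma~\ref{lem:matching} with any labeling.

Otherwise, normalize the instance, choose $r$ from a class with at least two terminals, and let $R\coloneqq X-r$.
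Repeat the following \emph{attempt} until it succeeds.
\begin{enumerate}
\setlength{\itemsep}{0.5mm}
\item Perturb the normalized lengths afresh as in Lemma~\ref{lem:generic}.
\item Run the procedure of Section~\ref{sec:sample} to obtain a labeling $\lambda$. Answer a query at $v$ by a recursive call for $R+v^*$ with the perturbed lengths. Give up the attempt if the procedure has not stopped after $\lceil24h\ln n+8\rceil$ rounds.
\item Find a shortest $\lambda$-admissible $X$-system by Lemma~\ref{lem:matching}. The attempt succeeds if this system is a packing.
\end{enumerate}
After a successful attempt, we undo the normalization as in Section~\ref{sec:normal}.

Every packing is admissible, so a successful attempt returns a shortest packing whether or not the perturbed lengths are generic.
Thus the algorithm never errs.
The lengths are generic with probability at least $3/4$.
In that case, Step~2 stops in time with probability at least $3/4$, by Lemma~\ref{lem:rounds} and Markov's inequality.
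The labeling is then canonical, and the attempt succeeds by the second part of Theorem~\ref{thm:exact}.
The expected number of attempts is therefore less than two.

The set $R+v^*$ has $2k$ terminals and one more class than $X$.
Since $X$ has at least two classes, the recursion has depth at most $2k-2$.
We may assume $k=\rO(n)$.
The normalizations along one branch of the recursion add $\rO(k^2)$ vertices, and the graph always has $k^{\rO(1)}m$ edges.
Let $t_i$ bound the expected time of a call with $2k-i$ classes.
Then
\[t_0\le k^{\rO(1)}m\log n,\qquad t_i\le\rO(k^3\log n)\cdot t_{i-1}+k^{\rO(1)}m\log^2n.\]
It follows that $t_{2k-2}\le m\cdot(k\log n)^{\rO(k)}$, and that $t_{2k-2}=\rO(m\log^{2k-1}n)$ for fixed $k$.
This proves Theorem~\ref{thm:main} when $|T|=2k$.

\subsection{Choosing the Terminals}
Suppose that $|T|>2k$, and number the classes by integers in $\{1,\dots,n\}$.
A fixed optimal solution meets at most $2k$ classes.
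The differences of their numbers have at most $2k^2\log_2n$ prime divisors in total.
So one of the first $\lfloor2k^2\log_2n\rfloor+1$ primes gives these classes distinct residues.

For each of these primes $p$ and each sequence $(a_1,\dots,a_{2k})$ of residues modulo $p$, form the following instance.
The old terminals become ordinary vertices.
For each $i$, place a terminal of class $a_i$ at a new vertex, and join this vertex by edges of length zero to all old terminals whose class number is congruent to $a_i$.

A packing in such an instance gives $k$ disjoint paths in $G$, each joining old terminals of different classes.
Each of these paths contains an $\cS$-path, between two consecutive old terminals of different classes.
Conversely, the fixed optimal solution extends to a packing of the same length in one of the instances.
There are $(k\log n)^{\rO(k)}$ instances, each with $\rO(km)$ edges.
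Solving all of them by Section~\ref{sec:recursion} and taking the best result completes the proof of Theorem~\ref{thm:main}.

The recursion and the enumeration are the only sources of the exponential dependence on $k$.
Once a canonical labeling is known, Lemma~\ref{lem:matching} takes only $\rO(km\log n)$ time.

\begin{question}
Can a shortest perfect $\cS$-packing be found in $|T|^{\rO(1)}\cdot m\log^{\rO(1)}n$ time?
Can Theorem~\ref{thm:main} be derandomized?
\end{question}

\section{Shortest Cycle Through Three Specified Vertices}\label{sec:cycle}
We finally prove Theorem~\ref{thm:cycle}.
Let $a,b,c$ be the specified vertices.
We use the reduction described in \cite[Section~4.4]{SY2025}.
Replace each of $a,b,c$ by two nonadjacent twins, which form the classes $\{a_1,a_2\}$, $\{b_1,b_2\}$, and $\{c_1,c_2\}$ of a terminal set $X$.
A packing of $X$ has exactly one path between each two classes.
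Identifying the twins thus turns a packing into a cycle through $a,b,c$ of the same length, and every such cycle arises in this way.

Normalize the instance, and use the same names for the terminals and their new positions.
Make all lengths positive by adding a symbolic $\varepsilon$ to each of them.
Let $R\coloneqq X-b_2$.
For this set, a canonical labeling can be computed without recursion.

\begin{lemma}\label{lem:two}
For every vertex $v$, the packings of $R+v^*$ are exactly the $\{a_1,a_2,b_1\}$--$\{c_1,c_2,v\}$ linkages and the $\{c_1,c_2,b_1\}$--$\{a_1,a_2,v\}$ linkages.
Here a family is regarded as empty if its list of three targets has a repetition.
\end{lemma}

\begin{proof}
Each such linkage pairs different classes, so it is a packing.
Conversely, consider a packing.
If $b_1$ and $v^*$ are partners, the other two paths join $\{a_1,a_2\}$ to $\{c_1,c_2\}$, and the packing is a linkage of both kinds.
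Otherwise, the partners of $b_1$ and $v^*$ lie in different classes, since the two remaining terminals must do so.
The packing is of the first kind if the partner of $b_1$ is $c_1$ or $c_2$, and of the second kind otherwise.
\end{proof}

Apply Lemma~\ref{lem:linkage} twice, with $h=3$.
For each $v$, the smaller of the two values is $d(v)$.
Applying Lemma~\ref{lem:inspect} to the two update sequences gives the partner of $v^*$ in a linkage attaining $d(v)$, and hence a nearest class.
We thus obtain a canonical labeling deterministically in $\rO(m\log n)$ time.
By the first part of Theorem~\ref{thm:exact}, which allows ties, Lemma~\ref{lem:matching} now computes $\mu(X)$ in $\rO(m\log n)$ time.
Discard its $\varepsilon$-term.
The result exceeds the total length of the non-hub edges if there is no required cycle, and it is the minimum length of such a cycle otherwise.

To construct a cycle, run the same computation with the random perturbation of Lemma~\ref{lem:generic} in place of the uniform one.
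With probability at least $3/4$, the lengths are generic.
The system returned by Lemma~\ref{lem:matching} is then a packing, by the second part of Theorem~\ref{thm:exact}.
We repeat until it is a packing, and any packing so obtained is shortest.
The expected time is $\rO(m\log n)$, which proves Theorem~\ref{thm:cycle}.

\end{document}
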